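# The Exact Redundancy of Crowdsourced Workflows with Unequal Task Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to spend a budget on noisy votes when $K$ classification tasks with different costs feed a tree-shaped workflow, and only the workflow's verdict has to be right. Making every task right takes order $\ln K$ votes per task. We determine how much of this is necessary for every finite library of Boolean gates from which workflows may be built. The optimal worst-case number of votes per task is $(1/b+o(1))\ln K/D$. Here $D$ is the information in one vote, and $b$ is the least number of inputs of a gate that must change to reverse the effect of another input. If no such reversal exists, as with all monotone gates, then $O(\ln\ln K)$ votes per task suffice for every shape of workflow and all costs. These bounds are attained by CrowdAudit, a deterministic algorithm that runs in near-linear time and respects a hard budget. Allocations fixed in advance need $(1-o(1))\ln K/D$ votes per task for every nontrivial library.

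**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing, Workflows, Budget Allocation, Noisy Decision Trees

## 1. INTRODUCTION

A requester who crowdsources a classification task usually buys several votes on it, since any one vote may be wrong. Tran-Thanh, Venanzi, Rogers and Jennings [14] asked how to divide a budget among $K$ such tasks when their prices differ. Their algorithm, CrowdBudget, fixes the number of votes per task in advance. They showed that a large enough budget makes all the answers right with high probability. At a fixed overall confidence, that guarantee costs order $\ln K$ votes per task.

One of their motivating applications is a complex job divided into micro-tasks, with the crowd judging whether each micro-task has been completed. In that application the answers are inputs to a decision. A document may be accepted if all its chapters are, a chapter if two of its three drafts are, and so on. Most wrong answers do not affect the verdict. However, the requester cannot tell beforehand which ones will, and errors can multiply at every level.

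The question is therefore which workflows really need $\ln K$ votes per task. Parity does, and a single OR does not [3]. To our knowledge, no classification was known for workflows of arbitrary shape over general gates, even with equal costs. We give one, and it depends on a single integer that can be read from the gates' truth tables. Our contributions are as follows.

- We define the *reversal distance* $b$ of a gate library and prove that the optimal redundancy is $(1/b+o(1))\ln K/D$.
- We develop CrowdAudit, which attains this bound. For monotone gates of bounded fan-in, with negations allowed, it needs $O(\ln\ln K)$ votes per task. Thus every finite library has redundancy either $O(\ln\ln K)$ or $\Theta(\ln K)$.
- We show that two ingredients are necessary. No fusion method obtains the saving from a pre-set allocation, and the dependence on the fan-in is at least linear.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the results, and Section 5 compares them with benchmarks. Section 6 concludes. The appendix contains the proofs.

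## 2. RELATED WORK

Theory on redundant task assignment mostly counts wrong labels. Karger *et al.* [6] and Khetan and Oh [8] do so for equal prices, and Tran-Thanh *et al.* [14] for unequal ones. BudgetFix [13] allocates a budget among the phases of one particular workflow. Charikar *et al.* [2] evaluate AND/OR trees with priced inputs, but without noise.

The closest work concerns noisy decision trees with unit costs. Feige *et al.* [3] determined the order of the complexity of parity and of threshold functions. Kenyon and King [7] showed that $O(\log\min\{j,k\})$ queries per variable suffice, at constant error, for a function with a $j$-CNF and a $k$-DNF. For deep formulas both widths can be polynomial in $K$, and their bound is then $O(\log K)$. Constant redundancy is known for several families of AND/OR formulas, including bounded-depth ones and a decision list [1, 3, 9]. Reischuk and Schmeltz [10] bounded non-adaptive algorithms from below in terms of sensitivity. Gu, Li and Xu obtained the exact leading constant for threshold functions and counting [4], and a general lower bound that implies $\Omega(I\log I)$ queries for total influence $I$ [5].

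We borrow several ideas. Estimating everything roughly and then re-testing a few inputs goes back to [3, 7]. We use Wald's sequential test [15] and heavy paths [12]. Our lower bounds are change-of-measure arguments in the tradition of [3, 4, 5, 10], and the hard inputs in Theorem 4 follow Saks and Wigderson [11]. The main new element is the upper bound, which shows that reversals are the only source of a logarithmic cost.

## 3. MODEL DESCRIPTION

As in [14], task $k\in\{1,\dots,K\}$ has an unknown answer $t_k\in\{0,1\}$, and a vote on it costs $c_k>0$. Votes are independent. Each vote on task $k$ is right with an unknown probability $p_k\ge\frac12+d_k$. The margins $d_k\in(0,\frac12)$ are known, and may all equal one common lower bound. Put

$$\lambda_k=\ln\frac{1+2d_k}{1-2d_k},\qquad D_k=2d_k\lambda_k,\qquad h_k=\frac{c_k}{D_k},\qquad H=\sum_k h_k .$$

Thus $D_k$ is the Kullback–Leibler divergence between the two vote distributions at the lowest accuracy, and $h_k$ is the price of one unit of evidence on task $k$.

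A *workflow* is a rooted tree whose $K\ge2$ leaves are the tasks. Each internal node is a Boolean gate with between 2 and $m$ inputs, and wires may carry negations. We take $m\ge3$. The true value of node $v$ is $t_v$, and the *verdict* is the true value of the root. A task used in several places can be treated as several tasks.

An input of a gate is *sensitive* at an input pattern if flipping it alone changes the output. Fixing all inputs but one leaves a constant, the identity or the negation.

**Definition 3.1 (Reversal Distance).** *The reversal distance $b(g)$ of a gate $g$ is the least Hamming distance between two assignments that leave the same input free, where one gives the identity and the other gives the negation. If there is no such pair, $g$ is unate and $b(g)=\infty$. For a library $\mathcal G$, put $b(\mathcal G)=\min_{g\in\mathcal G}b(g)$.*

Negating wires does not change $b(g)$. For a workflow with $n_b$ gates of reversal distance $b$, define

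$$\kappa=\max\Big\{\frac{\ln n_b}{b}\ :\ b<\infty,\ n_b\ge1\Big\},$$

with $\kappa=0$ if all gates are unate.

A *policy* buys votes one at a time and then announces a verdict. It may be randomised. It has *budget* $B$ if it never spends more than $B$. It is *$\delta$-accurate* if it errs with probability at most $\delta$ for all answers and all admissible accuracies. It is *pre-set* if its purchases do not depend on the votes received. We seek the smallest budget of a $\delta$-accurate policy.

## 4. BUDGET-LIMITED WORKFLOW EVALUATION

We describe the algorithm in Section 4.1 and state the guarantees in Section 4.2.

### 4.1 The CrowdAudit Algorithm

The algorithm rests on one observation.

> **(P)** Suppose $b(g)\ge2$ and inputs $i\ne j$ are both sensitive at a pattern. After $i$ is flipped, $j$ is no longer sensitive.

Otherwise, flipping $i$ alone would reverse the effect of $j$. So if an error could have entered a gate through several inputs, then once it has entered through one of them, the others look irrelevant. Their share of the checking budget can be moved to the inputs that still matter. Over many levels, this confines the errors that would multiply to a very cheap set of tasks.

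**Parameters.** Let

$$L=\ln(2K),\qquad \eta=\frac1{32mL^2},\qquad Q=\frac{4L}{\eta},\qquad \ell'=\ln\frac{4K}{\delta},$$

$$R=\frac{48Q(\ell'+2)}{\delta},\qquad r_0=e^{-\kappa}R^{-2m},\qquad \varepsilon=e^{-\kappa}R^{-3m}.$$

**Estimates.** A *lead test at level $\ell$* buys votes on task $k$ until one answer leads by $\lceil\ell/\lambda_k\rceil$, and returns that answer. Every task gets a *coarse* estimate at level $\ln(1/\varepsilon)$. To *resolve* a task is to obtain a *fine* estimate at level $\ell'$ from fresh votes. Fine estimates are stored, so each is bought at most once.

**Stations.** Give task $k$ the weight $w_k=h_k+H/K$, and let $w_v$ be the total weight below node $v$. One child of largest weight is a gate's *heavy* child. The others are its *sides*, of total weight $s_v$. The gate is *minor* if $s_v\le\eta w_v$, and *major* otherwise.

A *chain* is a maximal sequence $v_1,\dots,v_n$ of minor gates in which each is the heavy child of the previous one. Its *base* $v_{n+1}$ is the heavy child of $v_n$. Write $g_i$ for the gate at $v_i$, with the heavy input first, and put $\gamma_i=(s_{v_i}/w_{v_i})^3$. Values of the sides *block* $v_i$ if they make $g_i$ constant in its heavy input.

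A *station* is a leaf, a major gate or the top of a chain. The *inputs* of a major gate are its children. The inputs of a chain are its base and all its sides. Every input is itself a station.

**Claims.** A *claim* is a statement about the answers of a set of tasks, called its scope. Its weight is the weight of that scope. It carries a list of pairs $(C',\gamma)$, where $C'$ is another claim and $\gamma\in(0,1]$ is a factor. It is checked at a *risk* $r>0$ as follows.

> **Audit$(C,r)$.** If $r\ge\varepsilon$ and Audit$(C',\gamma r)$ passes for every $(C',\gamma)$ on the list of $C$, then pass. Otherwise, resolve the scope of $C$, and pass exactly when the fine estimates satisfy the statement.

No recursive calls are made when $r<\varepsilon$.

Each station $v$ receives a label $y_v$ and a claim stating that $t_v=y_v$. To *review* $v$ at risk $r$ is to audit this claim. If the audit fails, the label is flipped and given a new claim with an empty list.

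Let $g$ be a function of some stations with labels $y$. The *gate claim* for $g$ states that $g$, applied to their true values, equals $g(y)$. Its scope is the set of tasks below these stations. Let $W$ be the total weight of those that are not sensitive at $y$. The list contains the claim of each sensitive station $u$, with factor $w_u/(w_u+W)$.

**Algorithm 1: CrowdAudit**

1. Obtain all coarse estimates.
2. Process the stations $v$ from the leaves upwards.
   - **Leaf.** The label is the coarse estimate and the list is empty.
   - **Major gate $g$.** The label is $g$ applied to the children's labels. The claim is the gate claim for $g$.
   - **Chain.**
     1. Scan $i=1,\dots,n$. If the side labels block $v_i$, review each side at risk $\gamma_ir_0$. If they still block it, set $I=i$ and stop. If the scan never stops, set $I=n+1$.
     2. Let $z_I$ be the constant output of $v_I$, or the label of the base if $I=n+1$. For $i<I$ let $z_i=g_i(z_{i+1},\text{side labels})$. The label is $z_1$.
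     3. For each $i<I$, list the gate claim for $g_i(z_{i+1},\cdot)$ with factor 1. If $I\le n$, also list the claim of every side of $v_I$ with factor $\gamma_I$. Otherwise, list the claim of the base with factor 1.

   In all three cases, then review $v$ at risk $r_0$.
3. Announce the label of the root.

If the next vote would ever exceed the budget, the algorithm stops and announces 0.

### 4.2 Performance Analysis

**Theorem 1 (Main Result 1).** *For every workflow, all costs and margins, and every $\delta\in(0,\frac12)$, CrowdAudit is $\delta$-accurate with budget*

$$B=2\sum_kc_k+H\Big(\sqrt{\kappa}+3\sqrt{m\ln R}\Big)^2,$$

*where $\ln R=O(\ln(mL/\delta))$. Apart from collecting votes, it uses $K\cdot\mathrm{poly}(m,\ln K)$ arithmetic operations and gate evaluations.*

Unate gates contribute nothing to $\kappa$, however many there are and however they are arranged. The next theorem shows that the leading term cannot be improved. From here on all margins equal a fixed $d$, we write $D$ for the common value of $D_k$, and implied constants may depend on $d$.

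**Theorem 2 (Main Result 2).** *Fix a finite library $\mathcal G$ in which some gate depends on at least two inputs. For all large $K$ and all $\delta<\frac12$, the following hold, with implied constants depending on $\mathcal G$.*

*(a) If $b=b(\mathcal G)$ is finite, there are a workflow over $\mathcal G$ with at most $K$ tasks and costs for which every $\delta$-accurate policy needs*
$$B\ge H\Big(\frac{(1-2\delta)\ln K}{b}-O(\ln\ln K)\Big).$$

*(b) Whatever the value of $b(\mathcal G)$, there are such a workflow and costs for which every $\delta$-accurate pre-set policy needs*
$$B\ge H\big((1-2\delta)\ln K-O(\ln\ln K)\big).$$

Define the *redundancy* $\rho_{\mathcal G}(K,\delta)$ as the infimum of all $\rho$ such that budget $\rho\sum_kc_k$ permits $\delta$-accuracy for all costs and all workflows over $\mathcal G$ with at most $K$ tasks. It is the cost-weighted number of votes per task.

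**Corollary 3.** *Let $\mathcal G$ be as in Theorem 2. If $K\to\infty$, $\delta\to0$ and $\ln(1/\delta)=o(\ln K)$, then*

$$\rho_{\mathcal G}(K,\delta)=\Big(\frac1{b(\mathcal G)}+o(1)\Big)\frac{\ln K}{D}.$$

*If every gate of $\mathcal G$ is unate, then $\rho_{\mathcal G}(K,\delta)=O(\ln\ln K+\ln(1/\delta))$ for all $K\ge3$ and $\delta<\frac12$.*

A single gate with $m$ inputs needs only $O(\ln m)$ votes per task at constant error, so the factor $m$ in Theorem 1 may look wasteful. It is necessary.

**Theorem 4 (Main Result 3).** *Consider the complete $m$-ary tree of depth $m$ in which every gate outputs 1 when at least two of its inputs are 1. With unit costs and $\delta\le\frac13$, every $\delta$-accurate policy needs $B\ge H\big(\frac{\ln 2}{12}m-O(\ln m)\big)$.*

Here $K=m^m$. Thus monotone gates of unbounded fan-in can require $\Omega(\ln K/\ln\ln K)$ votes per task.

## 5. COMPARISON WITH BENCHMARKS

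Our comparison is analytical. We ran no experiments, and the unoptimised constants in the second-order term are large.

One benchmark runs a lead test at level $\ln(K/\delta)$ on every task. In the regime of Corollary 3 it uses $(1+o(1))\ln K/D$ votes per task, whatever the gates. Another is the best pre-set policy, a class that includes CrowdBudget with any fusion method. By Theorem 2(b), it does no better in the worst case. Table 1 gives the corresponding figures for CrowdAudit.

| Gates | $b$ | Votes per task, times $D$ |
|---|---|---|
| XOR; exactly one of three | 1 | $(1+o(1))\ln K$ |
| If-then-else | 2 | $(\frac12+o(1))\ln K$ |
| All $j$ inputs agree | $j-1$ | $(\frac1{j-1}+o(1))\ln K$ |
| Majority, weighted quorum, any monotone gate | $\infty$ | $O(\ln\ln K)$ |

*Table 1: Worst-case redundancy for fixed libraries at $\delta=1/\ln K$. The first three rows are optimal.*

Platforms that prefer pre-set orders can keep the $O(\ln\ln K)$ bound. The analysis of the audits only needs the coarse estimates to be independent with error at most $\varepsilon$. By Hoeffding's inequality, majorities of $\lceil\ln(1/\varepsilon)/(2d_k^2)\rceil$ pre-ordered votes suffice. Only a reserve of $\sum_kc_k+H$ is then spent adaptively.

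## 6. CONCLUSIONS AND FUTURE WORK

We determined the coefficient of $\ln K$ in the redundancy of crowdsourced workflows for every finite gate library. It is the reciprocal of the reversal distance, divided by the information in a vote. For unate libraries, adaptive auditing is exponentially cheaper per task than any pre-set allocation in the worst case.

Two questions remain open here. We have not shown that the $\ln\ln K$ term is necessary for any unate library. Also, our bounds are optimal over a library, and a particular workflow with particular costs may be much cheaper. Wires with more than two values would need new ideas: a 2-of-$m$ gate can be built from two-input counters with three states, so Theorem 4 rules out an $O(\ln\ln K)$ bound for monotone gates of that kind.

## APPENDIX: PROOFS

### Lead tests

**Lemma 5.** *A lead test at level $\ell>0$ errs with probability at most $e^{-\ell}$. Its length $N_k$ satisfies $\mathbb E[c_k(N_k-1)]\le h_k(2\ell+4)$. For $\beta\ge1$, with probability at least $1-e^{1-\beta}$, testing all tasks costs at most $\sum_kc_k+H(\sqrt{\ell+\beta}+\sqrt\beta)^2$.*

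*Proof.* Drop the index $k$, and let $S_n$ be the lead of the right answer after $n$ votes. The process $e^{-\lambda S_n}$ is a nonnegative supermartingale, which gives the error bound.

Let $0<\sigma\le\frac12$. The quantity $\ln\mathbb E e^{-\sigma\lambda S_1}$ is largest at accuracy $\frac12+d$, where it equals
$$\ln\cosh((1-2\sigma)\lambda/2)-\ln\cosh(\lambda/2).$$
This vanishes at $\sigma=0$. Its derivative is $-\lambda\tanh((1-2\sigma)\lambda/2)\le-(1-2\sigma)D$, by concavity of $\tanh$ and $\tanh(\lambda/2)=2d$. So it is at most $-\sigma(1-\sigma)D$.

Since $N>n$ implies $\lambda S_n<\ell$, we get $P(N>n)\le e^{\sigma\ell-\sigma(1-\sigma)Dn}$. Hence

$$c_k(N_k-1)\le h_k\frac{\sigma\ell+X_k}{\sigma(1-\sigma)},\qquad\text{where } X_k\ge0 \text{ and } P(X_k\ge x)\le e^{-x}.$$

Taking $\sigma=\frac12$ bounds the mean.

Put $\bar X=\sum_kh_kX_k/H$. By convexity, $\mathbb E(\bar X-\beta+1)_+\le e^{1-\beta}$, so $P(\bar X>\beta)\le e^{1-\beta}$. Finally,
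$$\frac{\sigma\ell+\beta}{\sigma(1-\sigma)}=\frac{\ell+\beta}{1-\sigma}+\frac\beta\sigma,$$
and we choose $\sigma=\sqrt\beta/(\sqrt\beta+\sqrt{\ell+\beta})$. □

### Structure of the audits

**Lemma 6.** *(a) Every root-to-leaf path contains at most $Q$ stations. Hence the weights of all stations sum to at most $2HQ$.*

*(b) On every chain, $2m\sum_i\gamma_i\le1/(4Q)$.*

*(c) During Audit$(C,r)$, the claims reached with risk below $\varepsilon$ have total weight at most $w(C)(\varepsilon/r)^{1/m}$.*

*Proof.* (a) Along the path, the weight falls from $2H$ to at least $H/K$, so by a factor of at most $e^L$. A step out of a major gate, or into a side of a minor gate, multiplies it by at most $1-\eta$. There are therefore at most $L/\eta$ such steps. The path leaves each chain into a side, a major gate or the leaf. So it meets at most $2L/\eta+2\le Q$ stations.

(b) We have $\sum_is_{v_i}/w_{v_i}\le\sum_i\ln(w_{v_i}/w_{v_{i+1}})\le L$. Thus $2m\sum_i\gamma_i\le2m\eta^2L=1/(4Q)$.

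(c) This is immediate if $r<\varepsilon$. Otherwise it follows by induction from

$$\sum_{(C',\gamma)\text{ listed by }C}w(C')\gamma^{-1/m}\le w(C).\tag{1}$$

For a gate claim, each of the at most $m$ sensitive inputs contributes $w_u(1+W/w_u)^{1/m}\le w_u+W/m$, which proves (1).

For a chain, the gate claims contribute $\sum_{i<I}s_{v_i}=w_{v_1}-w_{v_I}$. The remaining entries contribute $w_{v_I}$ if $I=n+1$. Otherwise they contribute $s_{v_I}(w_{v_I}/s_{v_I})^{3/m}\le w_{v_I}$, as $m\ge3$. □

Now fix the answers and accuracies. We first analyse the *ideal run*, which has no budget limit and uses the true answers in place of the fine estimates. It is a function of the coarse estimates alone.

In the ideal run a true claim always passes. A false claim passes at risk $r$ only if $r\ge\varepsilon$ and all its listed audits pass. Reviews therefore never spoil a right label.

Call the claim formed for station $v$ in step 2 its *first claim*, and its label after the review at risk $r_0$ its *settled label*. If $v$ has a wrong label at any later time, then that is its settled label, and it still carries its first claim.

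Call a major gate $g$ *upset* if at least $b(g)$ of its children have wrong settled labels. Call a minor gate $g$ upset if at least $b(g)$ of its sides do. Let $G_v$ be the event that no gate in the subtree of $v$ is upset, and let $G=G_{\rm root}$. Define

$$M_v(r)=G_v\cap\{\text{the first claim of } v \text{ is false and passes at risk } r\}.$$

This event depends only on the coarse estimates below $v$, so such events are independent for disjoint subtrees. On $G_v$, the settled label of $v$ is wrong exactly when $M_v(r_0)$ occurs.

**Lemma 7.** *For every station $v$ and every $r>0$, $P(M_v(r))\le2r$.*

*Proof.* Give leaves height 0, and give every other station a height one more than the largest height of its inputs. We prove the bound $(1+j/(2Q))r$ at height $j$, which suffices by Lemma 6(a).

The probability is zero for $r<\varepsilon$, so assume $r\ge\varepsilon$. For a leaf it is at most $\varepsilon\le r$. For $j\ge1$, put $\theta=1+(j-1)/(2Q)\le2$.

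*Gate claims.* Consider the gate claim for a fixed function $g$ of inputs of $v$. Here $g$ is either the major gate $v$, or a gate of the chain with its heavy input fixed. We show that

$$P(G_v\text{ holds, and this claim is false and passes at risk }r)\le\theta r+\frac r{4Q}.\tag{2}$$

If the gate has reversal distance 1, then on $G_v$ none of these labels is wrong, and the claim is true. Otherwise $g$ has property (P), which is preserved when an input is fixed. Let $x$ be the true pattern and $S$ its set of sensitive inputs.

Suppose that only the label of $u$ is wrong. If the claim is false, then $u\in S$, and $u$ is also sensitive at the label pattern. By (P), no other member of $S$ is. So $u$ is listed with a factor $\gamma_u\le w_u/w(S)$, which is determined by $x$ and $u$. Passing requires $M_u(\gamma_ur)$. By induction, these events have total probability at most $\theta r\sum_{u\in S}\gamma_u\le\theta r$.

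By independence, the probability that $G_v$ holds and two labels are wrong is at most $\binom m2(2r_0)^2\le2m^2r_0^2$. Since $r_0^2\le\varepsilon R^{-3}$ and $R^3\ge8m^2Q$, this is at most $r/(4Q)$. This proves (2), and with it the induction step for major gates.

*Chains.* Let $J$ be the first index at which the true side values block the gate, with $J=n+1$ if there is none.

For $i<\min\{I,J\}$, neither the true side values nor the side labels block $v_i$. On $G_v$ they differ in fewer than $b(g_i)$ places. By Definition 3.1,

$$\text{they induce the same bijection of the heavy input.}\tag{3}$$

So if the first claim is false, the computed value at index $\min\{I,J\}$ is wrong. There are three cases.

1. $I\le J$ and $I\le n$. Some side $u$ of $v_I$ has a wrong label, and passing requires $M_u(\gamma_Ir)$. A union bound over all gates and sides gives probability at most $2mr\sum_i\gamma_i\le r/(4Q)$.
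2. $I=J=n+1$. The base has a wrong label that passes at risk $r$. This has probability at most $\theta r$.
3. $I>J$. The true side values make $g_J$ constant, so the listed gate claim for $g_J(z_{J+1},\cdot)$ is false, even if $z_{J+1}$ is wrong. Whenever the scan gets past $J$, the value $z_{J+1}$ is a fixed function of the coarse estimates below $v_{J+1}$. Condition on those estimates, which are independent of the estimates below the sides of $v_J$. The proof of (2) then bounds the probability by $\theta r+r/(4Q)$.

The index $J$ is not random, and it allows only one of cases 2 and 3. The total is at most $\theta r+r/(2Q)$, as required. □

**Lemma 8.** *Let $V$ be the total weight of the tasks resolved in the ideal run. Then $\mathbb E[V\mathbf 1_G]\le6HQ/R$.*

*Proof.* An audit resolves its scope either because its risk is below $\varepsilon$ or because it has found a false claim on its list. The following four contributions cover all resolved tasks.

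First, consider resolutions due to small risk within the review of a station $v$ at risk $r_0$. They have weight at most $w_v/R$, by Lemma 6(c). The same bound holds for the side reviews at the gate where the scan of a chain stops, by the calculation for (1). Altogether these contribute at most $4HQ/R$.

Second, consider a minor gate $v$. Suppose that its sides are reviewed without the scan stopping there, or that its gate claim lists a false claim. Then some side has a wrong settled label. Jointly with $G$, this has probability at most $2mr_0$. We charge the full side weight $s_v$.

Third, the claim of a major gate $v$ lists a false claim only if a child has a wrong settled label. Jointly with $G$, this has probability at most $2mr_0$. We charge $w_v$.

Fourth, consider the claim of a chain with top $v$, with $J$ as in Lemma 7. Suppose that $G$ holds and that none of the following occurs:

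- $J\le n$ and a side of $v_J$ has a wrong settled label;
- the base has a wrong settled label;
- a side of some $v_i$ has a wrong label that passes at risk $\gamma_ir_0$.

Then $I\le J$, the listed gate claims are true by (3), and the remaining listed claims are true as well. Jointly with $G$, the three events have total probability at most $2(m-1)r_0+2r_0+r_0/(4Q)\le3mr_0$. We charge $w_v$ when one of them occurs.

The side weights of a chain sum to at most the weight of its top. By Lemma 6(a), the last three contributions therefore have expectation at most $5mr_0\cdot2HQ\le2HQ/R$. □

### Proof of Theorem 1

Draw in advance the votes for both lead tests on every task, whether or not they will be bought. We exclude four events, each of probability at most $\delta/4$.

1. *Some fine estimate is wrong.* This has probability at most $Ke^{-\ell'}=\delta/4$.

2. *In the ideal run, $G$ fails or the root's label is wrong.* If $G$ fails, take a lowest upset gate $g$. At least $b(g)$ of its children $u$ satisfy $M_u(r_0)$. By independence, Lemma 7 and $n_b\le e^{\kappa b}$,
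$$P(G^c)\le\sum_{b<\infty}n_b(2mr_0)^b\le\sum_{b\ge1}(2mR^{-2m})^b\le2/R.$$
A wrong root label on $G$ has probability at most $2r_0\le1/R$. Finally, $3/R\le\delta/4$.

3. *$G$ holds and the fine tests needed by the ideal run cost more than $\sum_kc_k+H$.* Those tests are independent of the ideal run, and $h_k\le w_k$. By Lemmas 5 and 8, their cost beyond the first vote of each, multiplied by $\mathbf 1_G$, has mean at most $(2\ell'+4)\cdot6HQ/R=\delta H/4$. Apply Markov's inequality.

4. *The coarse tests cost more than $\sum_kc_k+H(\sqrt{\ell+\beta}+\sqrt\beta)^2$,* where $\ell=\kappa+3m\ln R$ and $\beta=1+\ln(4/\delta)$. Apply Lemma 5.

Since $1\le\beta\le\ln R$ and $m\ge3$,

$$\sqrt{\ell+\beta}+\sqrt\beta+1\le\sqrt\kappa+(\sqrt{3m+1}+2)\sqrt{\ln R}\le\sqrt\kappa+3\sqrt{m\ln R}.$$

Outside the four events, the real run therefore stays within budget, coincides with the ideal run and announces the right verdict.

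For the running time, each station starts one audit of its own subtree and at most one audit of each of its disjoint sides. Each node lies below at most $Q$ stations. □

### Lower bounds

Let every task have accuracy exactly $\frac12+d$, and write $\lambda$ for the common value of $\lambda_k$.

**Lemma 9.** *Let $x$ be an answer vector. Let $A_1,\dots,A_n$, with $n\ge3$, be disjoint sets of tasks such that flipping any one set changes the verdict. Let $P_i$ be the law of the run when $A_i$ is flipped, and let $N_i$ be the number of votes bought on $A_i$. Every $\delta$-accurate policy with a finite budget satisfies*

$$\frac Dn\sum_i\mathbb E_iN_i\ge(1-2\delta)\ln n-O(\ln\ln n).$$

*Proof.* Put $T=n/(e^\lambda\ln^2n)$. We may assume $T>1$, since otherwise $n$ is bounded in terms of $d$.

Let $P$ be the law under $x$. Let $Z_i$ be the likelihood ratio of $P_i$ to $P$, frozen when it first reaches at least $T$. Under $P$ it is a martingale with mean 1, bounded by $Te^\lambda$. Each vote changes at most one of the $Z_i$, so their final values are uncorrelated. Their average $\bar Z$ thus has variance at most $Te^\lambda/n=1/\ln^2n$.

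Let $E$ be the event that the announced verdict is wrong for $x$. Then
$$\mathbb E[\bar Z\mathbf 1_E]\le\delta+1/\ln n.$$
Put $q_i=P_i(Z_i\text{ freezes})$. A change of measure gives
$$\mathbb E[Z_i\mathbf 1_E]\ge P_i(E,\ Z_i\text{ does not freeze})\ge1-\delta-q_i.$$
So the average of the $q_i$ is at least $1-2\delta-1/\ln n$.

Under $P$, the ratio $Z_i$ freezes with probability at most $1/T$. The chain rule and data processing for relative entropy give

$$D\,\mathbb E_iN_i=\mathrm{KL}(P_i\|P)\ge q_i\ln T-\ln2.$$

Averaging over $i$ completes the proof. □

**Proof of Theorem 2.** Let $m$ bound the fan-in of $\mathcal G$, and put $n=\lfloor(K-1)/(m-1)\rfloor$.

(a) Take a gate, a free input and two assignments at distance $b$, as in Definition 3.1. Connect $n$ copies of the gate in series through the free input, with a task at every other input and one at the bottom. Let $A_i$ be the $b$ tasks of copy $i$ on which the assignments differ. Give these tasks cost 1 and all other tasks cost $1/K$. Then $H\le(bn+1)/D$.

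Fix the bottom task, and give each copy one of the two assignments, independently and uniformly. Flipping any $A_i$ changes the verdict and preserves this distribution. Averaging Lemma 9 over $x$ shows that the expected spend, and hence $B$, is at least

$$\frac nD\big((1-2\delta)\ln n-O(\ln\ln n)\big).\tag{4}$$

Divide by $H$ and use $\ln n=\ln K-O(1)$.

(b) A gate that depends on two inputs has a pattern with two sensitive inputs. To see this, suppose it has none, and let $i$ be sensitive at some pattern. Any other input $j$ is insensitive both before and after $i$ is flipped, so $i$ stays sensitive when $j$ is flipped. Then $i$ is sensitive everywhere and no other input ever is, a contradiction.

Connect $n$ copies of this gate in series through one of the two sensitive inputs. Choose the answers, and negate wires where necessary, so that every copy sees that pattern. The other sensitive input of each copy is a task of cost 1. All remaining tasks cost $1/K$, so $H\le(n+1)/D$.

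Flipping any unit-cost task changes the verdict. For a pre-set policy, the expected numbers of votes do not depend on the answers. Lemma 9 therefore gives (4) again. □

**Proof of Corollary 3.** A workflow has fewer than $K$ gates, so $\kappa\le\ln K/b(\mathcal G)$. Also $H=\sum_kc_k/D$ and $\ln R=O(\ln\ln K+\ln(1/\delta))$. Theorem 1 gives both upper bounds. Theorem 2(a) gives the lower bound when $b(\mathcal G)$ is finite. □

**Proof of Theorem 4.** Consider the answer vectors in which every gate of value 1 has exactly two inputs equal to 1, and every gate of value 0 has exactly one. Let $X$ be those with verdict 1, and $Y$ those with verdict 0.

Each $x\in X$ has $2^m$ leaves whose entire path to the root has value 1. Each $y\in Y$ has $(m-1)^m$ leaves whose entire path has value 0. Flipping leaf $k$ is a bijection between the pairs $(x,k)$ of the first kind and the pairs $(y,k)$ of the second.

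Apply Lemma 9 to each $x\in X$, with its $2^m$ leaves as singleton sets, and average. For a uniform pair $(y,k)$, the expected number of votes on $k$ under $y$ is at least $(\frac13m\ln2-O(\ln m))/D$. So under a uniform $y\in Y$, the expected spend is at least $(m-1)^m$ times this amount. The result follows from $(m-1)^m\ge K/4$ and $H=K/D$. □
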